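# ONE-ROUND INFERENCE FOR MANIFOLD M-ESTIMATORS WITHOUT A REGULAR TARGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We construct one-round confidence regions for manifold M-estimators that need no Hessian, no unique target, no initial estimate and no bound on the number of machines. Workers report randomly selected score increments and observations, from which the coordinator forms an unbiased estimate of the whole pooled score function. Consider intrinsic means on a compact manifold of dimension $d\ge2$, with $n$ observations per worker. Any message length growing faster than $n^{1-1/d}$ gives asymptotically exact coverage at every mean with nonsingular score covariance, for every distribution. A lower bound on real projective space shows that no one-round protocol can reproduce pooled inference with a smaller exponent. At a regular target, a root-$n$ initial estimate reduces the message to $d$ scalars plus a vanishing expected number of further items. Centralized Wald inference then holds for any number of machines, even with discontinuous scores.

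## 1 INTRODUCTION

The intrinsic mean of directions, axes or rotations can be an irregular parameter. Its score jumps when an observation crosses the cut locus, its population Hessian can vanish, and the mean need not be unique. With pooled data, inverting a score test gives a confidence region despite all three difficulties. We ask how much $m$ workers, each holding $n$ observations, must communicate in one round to reproduce that region.

Our starting point is Theorem 3.3 of Anonymous (2027). It gives centralized Wald inference under $\rho$-Hölder sample Hessians, a positive-definite target Hessian and an accurate independent anchor. With a root-$n$ anchor it allows $m=o(n^\rho)$ workers, each sending of order $d^2$ scalars. Euclidean methods based on bias correction (Zhang et al., 2013), surrogate objectives (Jordan et al., 2019; Duan et al., 2020), cubic summaries (Montagnani et al., 2026) or server-side weighting (Tepavčević et al., 2026) also use expansions at a regular target. For nonsmooth losses, averaging restricts $m$ (Volgushev et al., 2019), and Newton-type methods use several rounds (Chen et al., 2022). Salehkaleybar et al. (2021) allow arbitrary $m$ for strongly convex risks with Lipschitz gradients. With $B$-bit messages, their estimation error is $(mn)^{-1/2}+n^{-1/2}(mB)^{-1/d}$ up to logarithms.

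Centralized theory covers much more. It describes the cut-locus term in the Hessian (Hotz and Huckemann, 2015; Hotz et al., 2024) and the slow, or smeary, convergence that accompanies a singular Hessian (Eltzner and Huckemann, 2019; Nakabayashi, 2026). Test inversion under weak identification is classical (Stock and Wright, 2000). Kurisu and Otsu (2026) develop empirical likelihood on manifolds, and Miyazaki (2026) treats Fréchet mean sets.

Without a unique target, there may be no single point about which to expand. We instead write the score at each parameter as a sum of increments across finer and finer nets, plus a remainder, and sample both parts without bias. The hierarchy of increments comes from Salehkaleybar et al. (2021), and the use of the master's score as a control variate from surrogate methods. The sampling draws on multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015), subsampled gradient differences (Johnson and Zhang, 2013) and inverse-probability weighting (Horvitz and Thompson, 1952). Balancing the two parts gives three results.

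1. **Inference without regularity.** Coverage is asymptotically exact for every $m$, with no anchor, Hessian or uniqueness condition. For intrinsic means, the required continuity of the score holds for every distribution.
2. **Shorter messages under regularity.** Under the assumptions of Anonymous (2027), the rate condition is unnecessary. Each worker sends $d$ scalars and $o(1)$ further items in expectation.
3. **Optimality.** Without regularity, the cost $n^{1-1/d}$ is necessary up to logarithms on real projective space, which for $d=3$ is the rotation group.

Unlike derivative summaries, our messages can contain individual observations.

Section 2 defines the procedure, and Section 3 states its guarantees and the lower bound. The appendices contain the proofs.

## 2 METHODOLOGY

### 2.1 Target and scores

Let $\mathcal M$ be a smooth connected Riemannian manifold of fixed dimension $d$, without boundary. Embed it isometrically in a Euclidean space with norm $\|\cdot\|$, so that tangent vectors at different points can be subtracted. Parameters range over a fixed compact set $\mathcal M_0\subset\mathcal M$. On this set, Euclidean distance is equivalent to geodesic distance, written $\operatorname{dist}$.

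Worker $j$ holds $Z_{j,1},\dots,Z_{j,n}$. All $N=mn$ observations are i.i.d. with law $P$ on a standard Borel space. Worker 1, the master, is also the coordinator.

The score is a Borel map $\psi(\theta,z)\in T_\theta\mathcal M$ with finite second moments. It equals the gradient of the loss $\ell(\theta;z)$ wherever that gradient exists. Put
$$b(\theta)=\mathbb E\psi(\theta,Z),\qquad Q(\theta)=\mathbb E\{\psi(\theta,Z)\psi(\theta,Z)^{\mathsf T}\}.$$
Write $g_j,Q_j$ for their empirical versions on worker $j$, and $g_N,Q_N$ for the pooled versions. A target is any $\theta_\star$ with $b(\theta_\star)=0$.

### 2.2 Local regularity

We use the mean-continuity modulus of Huber (1967):
$$u(\theta,t,z)=\sup_{\theta'\in\mathcal M_0,\ \|\theta'-\theta\|\le t}\|\psi(\theta',z)-\psi(\theta,z)\|,$$
$$K_h(\theta)=\sup_{t\ge h,\ t>0}\frac{\mathbb E\{u(\theta,t,Z)+u(\theta,t,Z)^2\}}{t}.$$
The function $u$ is universally measurable. A finite $K_0$ permits jumps, provided that a displacement of size $t$ crosses one with probability $O(t)$.

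Limits are taken as $n\to\infty$, with $m=m(n)\ge1$ arbitrary. In the first assumption, $P$ and $\theta$ may vary with $n$, and $h_L$ is the finest mesh defined in Section 2.3.

**Assumption 2.1 (Score at $\theta$).** The numbers $K_{h_L}(\theta)$ are bounded, the variables $\|\psi(\theta,Z)\|^2$ are uniformly integrable, and the eigenvalues of $Q(\theta)$ on $T_\theta\mathcal M$ are bounded away from zero.

The second assumption is used only for Wald inference. Let $E_p$ be a smooth local orthonormal frame, and set $\mathcal R_p(v)=\exp_p(E_pv)$.

**Assumption 2.2 (Regular target).** The law $P$ is fixed, $\theta_\star$ is interior to $\mathcal M_0$, and $K_0$ is bounded on $\mathcal M_0$. For a nonsingular matrix $A_\star$,
$$b\{\mathcal R_{\theta_\star}(v)\}=E_{\theta_\star}A_\star v+o(\|v\|).$$
The matrix $Q_\star=E_{\theta_\star}^{\mathsf T}Q(\theta_\star)E_{\theta_\star}$ is positive definite.

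Under this assumption, write $\Sigma_\star=A_\star^{-1}Q_\star A_\star^{-\mathsf T}$.

### 2.3 Worker summaries and the reconstructed score

Fix a tolerance $\varepsilon\in(0,1]$ and a compact set $\Theta\subset\mathcal M_0$ of Euclidean diameter at most $R$, where $1/n\le R\le\operatorname{diam}\mathcal M_0$. Choose any $p\in\Theta$. When no initial estimate is available, take $\Theta=\mathcal M_0$.

**Nets.** Let $L$ be the smallest positive integer with $2^{Ld}\ge nR$, and put $h_l=2^{-l}R$. Set $\mathcal T_0=\{p\}$. For $1\le l\le L$, let $\mathcal T_l$ be a maximal $h_l$-separated subset of $\Theta$. Volume comparison gives $|\mathcal T_l|\le C2^{ld}$.

Net points are labeled by their level. Each $x\in\mathcal T_l$ has as its parent $x^-$ a nearest point of $\mathcal T_{l-1}$. For $\theta\in\Theta$, let $x_L(\theta)$ be a nearest point of $\mathcal T_L$, and put $x_{l-1}(\theta)=x_l(\theta)^-$. Then $\|x_l(\theta)-\theta\|\le2h_l$.

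Define
$$\Delta_xg=g(x)-g(x^-),\qquad \varrho_\theta(z)=\psi(\theta,z)-\psi\{x_L(\theta),z\}.$$
Telescoping gives
$$g_j(\theta)=g_j(p)+\sum_{l=1}^L\Delta_{x_l(\theta)}g_j+\frac1n\sum_{i=1}^n\varrho_\theta(Z_{j,i}).\tag{2.1}$$

**Sampling.** Put
$$W=\sum_{l=1}^L2^{l(d-1)/2},\qquad \omega_l=\frac{2^{l(d-1)/2}}W,\qquad U(z)=\sup_{\theta,\theta'\in\Theta}\|\psi(\theta,z)-\psi(\theta',z)\|,$$
$$q_l=\min\Big\{1,\frac{h_l}{\varepsilon\omega_l}\Big\},\qquad q(z)=\min\Big\{1,\frac{h_LU(z)}\varepsilon\Big\}.$$
Every worker $j\ge2$ sends the $d$ coordinates of $g_j(p)$. Using independent coin flips, it also sends

- each labeled increment $\Delta_xg_j$, $x\in\mathcal T_l$, with probability $q_l$;
- each observation $Z_{j,i}$ with probability $q(Z_{j,i})$.

Each transmitted increment or observation is called an *item*. For data of fixed dimension, an item consists of a bounded number of scalars.

**Reconstruction.** Let $\xi_{j,x}$ and $\xi_{j,i}$ indicate transmission. Abbreviate $x_l=x_l(\theta)$, and set
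$$\widetilde g_j(\theta)=g_j(p)+\sum_{l=1}^L\Big\{\Delta_{x_l}g_1+\frac{\xi_{j,x_l}}{q_l}\Delta_{x_l}(g_j-g_1)\Big\}+\frac1n\sum_{i=1}^n\frac{\xi_{j,i}}{q(Z_{j,i})}\varrho_\theta(Z_{j,i}).\tag{2.2}$$
Terms with $q(z)=0$ have $\varrho_\theta(z)=0$ and are omitted. Finally, put $\widetilde g_1=g_1$ and $\widetilde g=m^{-1}\sum_j\widetilde g_j$. The coordinator can evaluate $\widetilde g$ anywhere in $\Theta$ without further communication.

### 2.4 Confidence regions and reporting

**Score region.** With $+$ denoting the Moore–Penrose inverse, define
$$\widetilde T(\theta)=N\widetilde g(\theta)^{\mathsf T}Q_1(\theta)^+\widetilde g(\theta),\qquad T_N(\theta)=Ng_N(\theta)^{\mathsf T}Q_N(\theta)^+g_N(\theta).$$
Let $\widetilde{\mathcal C}(c)$ and $\mathcal C_N(c)$ be their sublevel sets in $\Theta$ at level $c$. We omit $c$ when it equals $\chi^2_{d,1-\alpha}$. The coordinator reports $\widetilde{\mathcal C}$. Like the pooled region $\mathcal C_N$, it can contain stationary points other than minimizers.

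**Wald region.** Suppose the coordinator has an initial estimate $p_0$. Choose a radius $r$, and round $p_0$ to a nearest point $p$ of a fixed maximal $r/6$-separated subset of $\mathcal M$, in geodesic distance. Broadcast $p$ and run the protocol with $\Theta=\mathcal R_p\{\overline B_r(0)\}$ and $R=2r$.

Let $\widehat A$ have $k$th column $r^{-1}E_p^{\mathsf T}[g_1\{\mathcal R_p(re_k)\}-g_1(p)]$, and set
$$\widehat\Sigma=\widehat A^{-1}E_p^{\mathsf T}Q_1(p)E_p\widehat A^{-\mathsf T},\qquad \mathcal N(v)=v-\widehat A^{-1}E_p^{\mathsf T}\widetilde g\{\mathcal R_p(v)\}.$$
Put $t_k=2^{-k}r/3$, and let $J$ be the largest $k$ with $t_k\ge N^{-1/2}$. Starting from $v_0=0$, obtain $v_{k+1}$ by rounding $\mathcal N(v_k)$ to the lattice $(t_{k+1}/\sqrt d)\mathbb Z^d$. This iterates Le Cam's discretized one-step method (van der Vaart, 1998, Section 5.7).

The estimate is $\mathcal R_p(\widetilde v)$, where $\widetilde v=\mathcal N(v_J)$. The region is
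$$\mathcal W=\{\mathcal R_p(v):N(v-\widetilde v)^{\mathsf T}\widehat\Sigma^{-1}(v-\widetilde v)\le\chi^2_{d,1-\alpha}\}.$$
If a step is undefined or an iterate leaves $\overline B_r(0)$, the region is empty.

### 2.5 Examples

**Smooth losses.** Assumptions 2.1–2.3 of Anonymous (2027) give a twice continuously differentiable chart loss, square-integrable envelopes for its gradient and Hessian, and a positive-definite target Hessian. The score $\psi$ is a smooth matrix function times the chart gradient. On a small compact neighborhood $\mathcal M_0$ of the target, it is therefore Lipschitz with a square-integrable constant. Hence $K_0$ is bounded, and dominated convergence gives the expansion of $b$. Our Assumption 2.2 follows whenever $Q_\star\succ0$.

**Intrinsic Fréchet means.** Let $\mathcal M_0=\mathcal M$ be compact, $\ell(\theta;z)=\operatorname{dist}(\theta,z)^2/2$ and $F(\theta)=\mathbb E\ell(\theta;Z)$. Take $-\psi(\theta,z)$ to be a shortest vector $v$ with $\exp_\theta v=z$, breaking ties lexicographically.

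**Proposition 2.3.** *There is a constant $C$, depending only on the embedded manifold, with the following properties.*

*(a) For every $P$, $\theta$ and $h>0$,*
$$K_h(\theta)\le C\{1+(F(\theta)-\min F)/h^2\}.$$
*Every Fréchet mean satisfies $b(\theta_\star)=0$ and $K_0(\theta_\star)\le C$.*

*(b) If the isometry group acts transitively and $P$ has density at most $a$ relative to normalized volume, then $\sup_\theta K_0(\theta)\le Ca$.*

Stationarity at a mean is known (Le and Barden, 2014). The uniform bound on the modulus is what the protocol needs.

Sample Hessians can fail here even at a regular mean. On the unit circle, suppose the mean is $0$ and the density is continuous at the antipode, with value $f\in(0,1/(2\pi))$. Then $b(\theta)=(1-2\pi f)\theta+o(\theta)$, while every sample Hessian equals one. A Newton step from an independent consistent $p_0$ returns $\{2\pi f+o_p(1)\}p_0+O_p(N^{-1/2})$. Its Wald interval therefore has limiting coverage zero when $\sqrt N|p_0|\to_p\infty$. Anonymous (2027) excludes such laws by assumption.

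## 3 THEORETICAL RESULTS

### 3.1 One-round approximation

Write
$$\Lambda_n(R)=\begin{cases}R\,(nR)^{1-1/d},&d\ge2,\\ R\log_2^2(2nR),&d=1.\end{cases}$$

**Theorem 3.1.** *The protocol of Section 2.3 has the following properties.*

*(a) For all $m$, $n$ and $\theta\in\Theta$, we have $\mathbb E\{\widetilde g(\theta)\mid\text{data}\}=g_N(\theta)$ and*
$$N\,\mathbb E\|\widetilde g(\theta)-g_N(\theta)\|^2\le33\,K_{h_L}(\theta)\,\varepsilon.\tag{3.1}$$

*(b) The expected number of items sent by a worker is at most*
$$C\Big\{1+\inf_{\theta\in\Theta}K_{h_L}(\theta)\Big\}\frac{\Lambda_n(R)}\varepsilon,$$
*where $C$ depends only on the embedded manifold and $\mathcal M_0$.*

*(c) Suppose $\psi$ and $\sup_\Theta K_0$ are bounded and $mh_L$ is bounded away from zero. Then*
$$\sup_{\theta\in\Theta}\sqrt N\|\widetilde g(\theta)-g_N(\theta)\|=O_p(\sqrt\varepsilon\log^2N+N^{-1/2}).$$

The right side of (3.1) does not involve $m$. The reconstruction errors are conditionally centered and independent, so adding workers reduces them as fast as it reduces sampling error.

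### 3.2 Asymptotic inference

**Theorem 3.2 (Inference without a regular target).** *Let $n\to\infty$ and $\varepsilon\to0$, with $m$ arbitrary. The law $P$ and the deterministic set $\Theta$ may vary with $n$.*

*(a) For any sequence of points $\theta\in\Theta$ satisfying Assumption 2.1,*
$$\mathbb P\{\theta\in\widetilde{\mathcal C}\,\triangle\,\mathcal C_N\}\longrightarrow0.\tag{3.2}$$
*If also $b(\theta)=0$, then $\mathbb P\{\theta\in\widetilde{\mathcal C}\}\to1-\alpha$.*

*(b) Suppose the conditions of Theorem 3.1(c) hold, $\varepsilon\log^4N\to0$, and the tangent eigenvalues of $Q$ are uniformly bounded away from zero on $\Theta$. Then, for fixed $c>\eta>0$,*
$$\mathbb P\{\mathcal C_N(c-\eta)\subset\widetilde{\mathcal C}(c)\subset\mathcal C_N(c+\eta)\}\longrightarrow1.$$

Part (b) compares entire regions, including those that are disconnected or shrink more slowly than $N^{-1/2}$. Combining these theorems with Proposition 2.3 gives the following consequence.

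**Corollary 3.3.** *For intrinsic means on a compact manifold, take $\Theta=\mathcal M$ and any $\varepsilon\to0$. For every $P$, each worker sends $O(n^{1-1/d}/\varepsilon)$ scalars in expectation if $d\ge2$, and $O(\log^2n/\varepsilon)$ if $d=1$. For each $\lambda>0$,*
$$\sup_{m,\,P,\,\theta_\star}\big|\mathbb P\{\theta_\star\in\widetilde{\mathcal C}\}-(1-\alpha)\big|\longrightarrow0.$$
*The supremum runs over all $m\ge1$, all laws $P$, and all their Fréchet means at which the tangent eigenvalues of $Q(\theta_\star)$ are at least $\lambda$.*

Localization lowers the cost. Since $\Lambda_n(R)\to0$ for $R$ near $n^{-1/2}$, most workers then send no items at all. Write $v_\star(p)=\mathcal R_p^{-1}(\theta_\star)$.

**Theorem 3.4 (Wald inference for any number of workers).** *Suppose Assumption 2.2 holds, $\varepsilon\to0$, $r\to0$ and $\sqrt n\,r\to\infty$. Let $p_0$ be any function of the data with $\operatorname{dist}(p_0,\theta_\star)=o_p(r)$. For every sequence $m$,*
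$$\sqrt N\{\widetilde v-v_\star(p)\}=-A_\star^{-1}\frac1{\sqrt N}\sum_{j,i}E_{\theta_\star}^{\mathsf T}\psi(\theta_\star,Z_{j,i})+o_p(1).\tag{3.3}$$
*Moreover, $\widehat\Sigma\to_p\Sigma_\star$ and $\mathbb P\{\theta_\star\in\mathcal W\}\to1-\alpha$. On the event $\operatorname{dist}(p_0,\theta_\star)\le r/6$, each worker's item count is bounded by a variable with mean $O\{\Lambda_n(2r)/\varepsilon\}$.*

Under Assumptions 2.1–2.4 of Anonymous (2027), the master's own local fit is root-$n$ consistent, by Theorem E.6 of that paper with one worker. Use it as $p_0$, and take $r=n^{-1/2}\log n$ and $\varepsilon=n^{-1/(4d)}$. The bound on the mean item count becomes
$$O(n^{-1/(4d)}\log^3n)=o(1).$$
Expansion (3.3) is that of the pooled M-estimator. Thus the linear expansion, covariance consistency and Wald coverage of that paper's main theorem hold with no condition on $m$ or on the rate of its initial estimate. Theorem 3.4 also covers the circle example when the density is bounded and the mean is unique.

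### 3.3 Optimality of the message length

Let $\mathcal M=\mathbb{RP}^d$ with the round metric, and let $P_0$ be the uniform law. Every point is a Fréchet mean of $P_0$.

We allow the following general protocols. The coordinator holds worker 1's block, up to $n$ further observations and arbitrary random seeds, and may broadcast all of them. Each other worker replies with a word from a prefix-free binary code. The coordinator then outputs a region $\mathcal C$. Let $B$ be the expected reply length under $P_0$, averaged over these workers.

**Theorem 3.5 (Lower bound).** *Let $d\ge2$, $m\ge n^{2/d}$ and $B=o\{(n/\log n)^{1-1/d}\}$. Suppose that*
$$\inf_\theta\mathbb P_{P_0}\{\theta\in\mathcal C\}\ge1-\alpha-o(1).$$
*Then there are points $\theta_n$ and laws $P_n$, with smooth densities converging uniformly to one, such that*
$$\mathbb P_{P_n}\{\theta_n\in\mathcal C\}\ge1-\alpha-o(1),\qquad \mathbb P_{P_n}\{\theta_n\in\mathcal C_N\}\longrightarrow0.$$

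Below this budget, every valid region is asymptotically powerless against some points that the pooled test rejects with probability tending to one.

Conversely, Proposition 2.3(b) and Theorem 3.2 give (3.2) uniformly over all points and all densities between $1/2$ and $3/2$. This remains true with $O(\log N)$ bits per item (Section C.4). For $m$ between $n^{2/d}$ and any fixed power of $n$, reproducing pooled inference on this class therefore costs $n^{1-1/d}$ bits per worker, up to logarithmic factors.

## 4 CONCLUDING REMARKS

An unbiased reconstruction of the score separates the validity of one-round inference from the regularity of the target. Regularity affects the cost: one score vector and a vanishing number of items suffice near a regular target, whereas the worst case for intrinsic means has exponent $1-1/d$.

A logarithmic gap remains between the bounds, and particular manifolds may allow shorter messages. The results are for fixed dimension, and we have not studied the procedure numerically.

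## A VERIFICATION FOR INTRINSIC MEANS

*Proof of Proposition 2.3.* Fix $\theta$ and write $\mathcal R=\mathcal R_\theta$. On a compact manifold, squared distance is uniformly semiconcave (Cordero-Erausquin et al., 2001, Section 3), and every minimizing geodesic supplies a supergradient (McCann, 2001, Proposition 6). In coordinates, there are $r_0,\kappa>0$, depending only on $\mathcal M$, such that for every $z$ the function
$$G_z(v)=\kappa\|v\|^2-\ell\{\mathcal R(v);z\}$$
is convex on $B_{r_0}(0)$, with subgradient
$$y_z(v)=2\kappa v-D\mathcal R(v)^{\mathsf T}\psi\{\mathcal R(v),z\}.$$

*Step 1: oscillation of the subgradient.* The function $H(v)=G_z(v)-G_z(0)-\langle y_z(0),v\rangle$ is convex and nonnegative. Let $s=2\sqrt d\,t<r_0$. The closed ball of radius $2t$ lies in the convex hull of the points $\pm se_k$. For $\|v\|\le t$ and a unit vector $e$, it follows that
$$t\langle y_z(v)-y_z(0),e\rangle\le H(v+te)-H(v)\le\sum_{k=1}^d\{H(se_k)+H(-se_k)\}.$$
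The linear terms cancel on the right, so its expectation is at most $2d\{\kappa s^2+F(\theta)-\min F\}$. Hence
$$\mathbb E\sup_{\|v\|\le t}\|y_Z(v)-y_Z(0)\|\le Ct+2d\{F(\theta)-\min F\}/t.$$

*Step 2: the modulus.* The score is bounded and equals a smooth matrix function times $2\kappa v-y_z(v)$. For small $t$, this gives
$$\mathbb Eu(\theta,t,Z)\le C[t+\{F(\theta)-\min F\}/t].$$
Boundedness extends the inequality to all $t$ and gives $u^2\le Cu$. The bounds on $K_h$ and $K_0(\theta_\star)$ follow.

*Step 3: stationarity.* If $\theta$ is a mean, then
$$\langle\mathbb Ey_Z(0),v\rangle\le\mathbb E\{G_Z(v)-G_Z(0)\}\le\kappa\|v\|^2$$
for all small $v$. Thus $\mathbb Ey_Z(0)=0$, which is $b(\theta)=0$.

*Step 4: bounded densities.* Under transitivity, every point is a mean of normalized volume, so (a) applies to that law everywhere. Passing to $P$ multiplies expectations of nonnegative functions by at most $a$. □

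## B PROOFS OF THE APPROXIMATION AND INFERENCE RESULTS

### B.1 Proof of Theorem 3.1

*Step 1: error decomposition.* Subtracting (2.1) from (2.2) gives $\widetilde g-g_N=I_1+I_2$, where
$$I_1(\theta)=\frac1m\sum_{j\ge2}\sum_{l=1}^L\Big(\frac{\xi_{j,x_l}}{q_l}-1\Big)\Delta_{x_l}(g_j-g_1),$$
$$I_2(\theta)=\frac1N\sum_{j\ge2}\sum_{i=1}^n\Big(\frac{\xi_{j,i}}{q(Z_{j,i})}-1\Big)\varrho_\theta(Z_{j,i}).$$
Given the data, all summands are independent and centered. This proves unbiasedness.

*Step 2: variance.* Put $K=K_{h_L}(\theta)$. Both $x_l$ and $x_{l-1}$ lie within $4h_l$ of $\theta$, so
$$\mathbb E\|\psi(x_l,Z)-\psi(x_{l-1},Z)\|^2\le4\,\mathbb Eu(\theta,4h_l,Z)^2\le16Kh_l.$$
Population means cancel in $g_j-g_1$, and therefore $\mathbb E\|\Delta_{x_l}(g_j-g_1)\|^2\le32Kh_l/n$. Since $q_l^{-1}-1\le\varepsilon\omega_l/h_l$ and $\sum_l\omega_l=1$, we obtain $N\mathbb E\|I_1\|^2\le32K\varepsilon$.

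Next, $\|\varrho_\theta(z)\|\le\min\{U(z),u(\theta,h_L,z)\}$, which gives
$$\{q(z)^{-1}-1\}\|\varrho_\theta(z)\|^2\le\varepsilon\,u(\theta,h_L,z)/h_L.$$
Hence $N\mathbb E\|I_2\|^2\le K\varepsilon$. The two sums are uncorrelated, so (a) follows.

*Step 3: cost.* The expected number of increments is at most
$$\sum_{l=1}^L\frac{C2^{ld}h_l}{\varepsilon\omega_l}=\frac{CRW^2}\varepsilon.$$
We have $(nR)^{1/d}\le2^L\le2(nR)^{1/d}$. Thus $W^2\le C(nR)^{1-1/d}$ for $d\ge2$, and $W=L\le\log_2(2nR)$ for $d=1$.

For every $\theta\in\Theta$, we have $\mathbb EU\le2\mathbb Eu(\theta,R,Z)\le2K_{h_L}(\theta)R$. The expected number of observations is therefore at most
$$nh_L\,\mathbb EU/\varepsilon\le2K_{h_L}(\theta)R(nR)^{1-1/d}/\varepsilon.$$
This proves (b).

*Step 4: uniform bound for increments.* Put $\lambda=\log N$. There are $O(n)$ net points, and $nh_L\ge1/2$. Bernstein's inequality and a union bound show that, with probability tending to one,
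$$\|\Delta_x(g_j-g_1)\|\le C\lambda\sqrt{h_l/n}\qquad\text{for all }j,\ l\text{ and }x\in\mathcal T_l.$$
Condition on data in this event. The variances in $I_1(\theta)$ sum to at most $C\lambda^2\varepsilon/N$. Summands with $q_l=1$ vanish, and the others are bounded by
$$C\lambda\varepsilon/\sqrt{Nmh_l}\le C'\lambda\varepsilon/\sqrt N.$$
The sum depends on $\theta$ only through $x_L(\theta)$. A second application of Bernstein's inequality and a union bound gives $\sup_\Theta\|I_1\|=O_p(\lambda^2\sqrt{\varepsilon/N})$.

*Step 5: uniform bound for observations.* Partition $\Theta$ into $O(nN^d)$ cells of diameter at most $1/N$, with $x_L$ constant on each. Choose a point $\theta_0$ in a cell. Throughout that cell,
$$\|I_2(\theta)\|\le\|I_2(\theta_0)\|+\frac1N\sum_{j\ge2}\sum_i\Big|\frac{\xi_{j,i}}{q(Z_{j,i})}-1\Big|\min\{U(Z_{j,i}),u(\theta_0,1/N,Z_{j,i})\}.$$
Unconditionally, both averages have i.i.d. summands bounded by $\varepsilon/h_L$. This is at most $C\varepsilon\sqrt N$, because $Nh_L^2=(nh_L)(mh_L)$ is bounded away from zero.

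The summands of the first average are centered, with second moment at most $C\varepsilon$. Those of the second are nonnegative, with mean at most $C/N$. Bernstein's inequality over all cells gives
$$\sup_\Theta\|I_2\|=O_p(\lambda\sqrt{\varepsilon/N}+1/N).$$
Together with Step 4, this proves (c). □

### B.2 Proof of Theorem 3.2

*Part (a).* Work in an orthonormal basis of $T_\theta\mathcal M$. The normal component of $\widetilde g(\theta)$ is annihilated by $Q_1(\theta)^+$. The weak law for uniformly integrable arrays shows that $Q_1(\theta)-Q(\theta)$ and $Q_N(\theta)-Q(\theta)$ are $o_p(1)$. The eigenvalue bound and (3.1) then give
$$|\widetilde T(\theta)^{1/2}-T_N(\theta)^{1/2}|=o_p(1)\{1+T_N(\theta)^{1/2}\}.\tag{B.1}$$

Every subsequence has a further subsequence along which $Q(\theta)$ converges and $\sqrt N\,b(\theta)$ either converges or diverges in norm. If it diverges, both statistics tend to infinity in probability, since $\sqrt N\{g_N(\theta)-b(\theta)\}=O_p(1)$. If it converges, the Lindeberg–Feller theorem gives a noncentral $\chi^2_d$ limit for $T_N(\theta)$. That limit has no atoms, so (B.1) implies (3.2). When $b(\theta)=0$, the limit is central, which proves coverage.

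*Part (b).* Take a finite $t$-net of $\Theta$. Since $\psi$ is bounded, the oscillation of $\psi\psi^{\mathsf T}$ within distance $t$ of a net point $x$ is at most $Cu(x,t,Z)$, whose mean is $O(t)$. Apply Chebyshev's inequality to the finitely many values and oscillations, and then let $t\downarrow0$. This shows that $Q_1-Q$ and $Q_N-Q$ are uniformly $o_p(1)$.

By Theorem 3.1(c), (B.1) now holds uniformly on $\Theta$. Both inclusions follow. □

### B.3 Proof of Theorem 3.4

*Step 1: reduction to deterministic anchors.* If $\operatorname{dist}(p_0,\theta_\star)\le r/6$, then $\operatorname{dist}(p,\theta_\star)\le r/3$. The separated set has a bounded number of points within that distance. Generate the coin flips for all these candidates in advance.

An $o_p(1)$ statement valid along every deterministic sequence of candidates also holds for the selected candidate, by a union bound. Likewise, the selected item count is at most the sum of the candidates' counts, so Theorem 3.1(b) gives the cost assertion. In Steps 2–4 we may therefore take $p$ deterministic, with $v_\star=v_\star(p)$ satisfying $\|v_\star\|\le r/3$.

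*Step 2: linearization.* The transition map $\mathcal R_{\theta_\star}^{-1}\circ\mathcal R_p$ vanishes at $v_\star$, and its derivative tends uniformly to the identity on $\overline B_r(0)$. By Assumption 2.2, uniformly on that ball,
$$E_p^{\mathsf T}b\{\mathcal R_p(v)\}=A_\star(v-v_\star)+o(1)\|v-v_\star\|.\tag{B.2}$$
Put
$$\zeta=E_p^{\mathsf T}g_N(\theta_\star),\qquad \eta(v)=E_p^{\mathsf T}(\widetilde g-b)\{\mathcal R_p(v)\}-\zeta.$$
Inequality (3.1) and the bound $\mathbb Eu(\theta_\star,2r,Z)^2\le Cr$ give
$$\sup_{\|v\|\le r}N\,\mathbb E\|\eta(v)\|^2\le C(\varepsilon+r).\tag{B.3}$$

*Step 3: covariance.* By (B.2), $\mathbb E\widehat A\to A_\star$. Each entry of $\widehat A$ has variance $O\{1/(nr)\}=o(1)$, so $\widehat A\to_pA_\star$. Also, $\psi(p,Z)\to\psi(\theta_\star,Z)$ in $L^2$. Cauchy–Schwarz and the weak law give $E_p^{\mathsf T}Q_1(p)E_p\to_pQ_\star$. Hence $\widehat\Sigma\to_p\Sigma_\star$.

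*Step 4: the iteration.* Fix $\Gamma>0$. For $k\le J$, let $\mathcal G_k$ consist of the points of $(t_k/\sqrt d)\mathbb Z^d$ within $t_k+\Gamma/\sqrt N$ of $v_\star$. Since $t_k\ge N^{-1/2}$, this set has at most $C_\Gamma$ points. For large $n$, it lies in $\overline B_r(0)$. By (B.3),
$$\mathbb E\max_{k\le J}\max_{v\in\mathcal G_k}\frac{\|\eta(v)\|^2}{t_k^2}\le C'_\Gamma(\varepsilon+r)\sum_{k\le J}\frac1{Nt_k^2}\longrightarrow0.$$
Set $v^\circ=v_\star-A_\star^{-1}\zeta$. Combining this bound with (B.2), Step 3 and $\zeta=O_p(N^{-1/2})$ yields
$$\Xi:=\max_{k\le J}\max_{v\in\mathcal G_k}\frac{\|\mathcal N(v)-v^\circ\|}{t_k}=o_p(1).$$

Suppose $\Xi\le1/4$ and $\|v^\circ-v_\star\|\le\Gamma/\sqrt N$. We have $v_0=0\in\mathcal G_0$. If $v_k\in\mathcal G_k$ and $k<J$, rounding adds an error of at most $t_{k+1}/2$, so
$$\|v_{k+1}-v^\circ\|\le t_k/4+t_{k+1}/2=t_{k+1}.$$
Thus $v_{k+1}\in\mathcal G_{k+1}$. By induction, $\|\widetilde v-v^\circ\|\le\Xi t_J\le2\Xi/\sqrt N$.

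The excluded event has probability at most $C/\Gamma^2+o(1)$. Letting $\Gamma\to\infty$ gives $\widetilde v-v^\circ=o_p(N^{-1/2})$. Since $E_p\to E_{\theta_\star}$, this is (3.3).

*Step 5: coverage.* By Step 1, (3.3) and covariance consistency hold for the selected anchor. The leading term of (3.3) does not depend on that anchor and converges to $N(0,\Sigma_\star)$. The Wald statistic at $v_\star(p)$ therefore converges to $\chi^2_d$. With probability tending to one, the ellipsoid lies in a fixed ball on which $\mathcal R_p$ is injective. Coverage follows. □

## C PROOF OF THE LOWER BOUND

We hide a perturbation among many directions, as in Shamir (2014), and bound the total information that a message carries about them, as in Barnes et al. (2020). The geometric input is that the cut locus makes the score sensitive to high-frequency changes of the density.

### C.1 Spectrum of squared distance

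Identify functions on $\mathbb{RP}^d$ with even functions on $S^d$. We use the following standard facts (Groemer, 1996, Chapter 3).

Spherical harmonics of degree $k$ have Laplace eigenvalue $-\mu_k$, where $\mu_k=k(k+d-1)$, and span a space of dimension of order $k^{d-1}$. The Gegenbauer polynomial $\mathsf P_k$, normalized by $\mathsf P_k(1)=1$, is bounded by one on $[-1,1]$. For even $k$,
$$|\mathsf P_k(0)|=\frac{\Gamma(d/2)\,\Gamma\{(k+1)/2\}}{\sqrt\pi\,\Gamma\{(k+d)/2\}}\asymp k^{-(d-1)/2}.$$
For a harmonic $Y$ of even degree $k$, the Funk–Hecke formula gives
$$\int\ell(\theta;z)Y(z)\,dP_0(z)=c_kY(\theta).$$
Here $c_k=C_d\,I_k(s^2/2)$ with $C_d>0$, and
$$I_k(f)=\int_0^{\pi/2}f(s)\,\mathsf P_k(\cos s)\sin^{d-1}s\,ds.$$

**Lemma C.1.** *For large even $k$, $|c_k|\asymp k^{-(d+3)/2}$.*

*Proof.* The radial Laplacian $\mathcal Lf=f''+(d-1)\cot(s)f'$ preserves smooth even functions on $[-\pi/2,\pi/2]$. Since $\mathsf P_k'(0)=0$, Green's identity gives
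$$\mu_kI_k(f)=\mathsf P_k(0)f'(\pi/2)-I_k(\mathcal Lf).$$
Apply this identity $d+3$ times, starting from $f(s)=s^2/2$, and bound the last integral using $|\mathsf P_k|\le1$. The result is
$$I_k(s^2/2)=\mathsf P_k(0)\Big\{\frac\pi{2\mu_k}+O(\mu_k^{-2})\Big\}+O(\mu_k^{-d-3}).$$
The first term dominates. □

Choose an integer $\nu\asymp(n/\log n)^{1/d}$ such that the harmonics of even degrees in $[\nu,2\nu]$ span a space of dimension $D\le n/\log n$. Then $D\asymp\nu^d$. Let $Y=(Y_1,\dots,Y_D)$ be a $P_0$-orthonormal basis of harmonics for this space, and let $k(a)$ be the degree of $Y_a$. We have $\mathbb E_{P_0}Y=0$, and invariance under isometries gives $\|Y(z)\|^2=D$ for every $z$.

### C.2 Information in one message

**Lemma C.2.** *Let $Z_1,\dots,Z_n$ be i.i.d. from $P_0$, and put $G=n^{-1/2}\sum_iY(Z_i)$. If $M$ is a discrete function of this sample with entropy $H(M)$, then*
$$\mathbb E\|\mathbb E(G\mid M)\|^2\le C\{1+H(M)\}.$$

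*Proof.* Put $S=n^{-1}\sum_iY(Z_i)Y(Z_i)^{\mathsf T}$. Each matrix $Y(Z_i)Y(Z_i)^{\mathsf T}$ is positive semidefinite, with norm $D$ and mean $\mathrm I_D$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives
$$\mathbb P\{\|S\|_{\rm op}\ge t\}\le D(\mathrm e/t)^{tn/D},\qquad t\ge\mathrm e.$$
Taking $t=\mathrm e^2$ shows that $\mathcal E=\{\|S\|_{\rm op}\le9\}$ fails with probability at most $n^{-6}$.

We next use a standard self-normalized bound (compare Delyon, 2009). The inequality $\exp(y-y^2/2)\le1+y+y^2/2$ holds for all real $y$. By independence, for every $x\in\mathbb R^D$,
$$\mathbb E\exp\{\langle x,G\rangle-x^{\mathsf T}Sx/2-\|x\|^2/2\}\le1.$$
For an event $A\subset\mathcal E$ of positive probability, Jensen's inequality gives
$$\mathbb P(A)\exp\{\langle x,\mathbb E(G\mid A)\rangle-5\|x\|^2\}\le1.$$
Choosing $x=\mathbb E(G\mid A)/10$ yields $\|\mathbb E(G\mid A)\|^2\le20\log\{1/\mathbb P(A)\}$.

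Conditioning on $(M,\mathbf 1_{\mathcal E})$ instead of $M$ can only increase the quantity to be bounded. Apply the last inequality to the atoms inside $\mathcal E$, and use $\|G\|^2\le nD$ outside it. The total is at most $20\{H(M)+\log2\}+n^{-4}$. □

### C.3 Proof of Theorem 3.5

*Step 1: alternatives.* Let $e$ be a unit tangent vector with base point $\theta_e$. Isometries act transitively on such vectors and preserve the span of $Y$. Hence $V=\sum_a(\partial_eY_a)^2$ does not depend on $e$.

Averaging over the unit tangent bundle and integrating by parts gives
$$\operatorname{ave}_e(\partial_eY_a\,\partial_eY_{a'})=\mathbf 1\{a=a'\}\,\mu_{k(a)}/d.$$
Thus $V\asymp\nu^2D$, and the unit vectors
$$w_e=V^{-1/2}\big(\operatorname{sign}(c_{k(a)})\,\partial_eY_a\big)_{a\le D}$$
satisfy
$$\operatorname{ave}_e\,w_ew_e^{\mathsf T}\preceq(C/D)\,\mathrm I_D.\tag{C.1}$$

Put $\overline B=\max\{B+1,Dn^{-1/d}\}$. We have $D/\nu\asymp(n/\log n)^{1-1/d}\to\infty$ and $\nu=o(n^{1/d})$, so $\overline B=o(D/\nu)$. Define
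$$\delta=(\nu\overline B/D)^{1/2}\longrightarrow0,\qquad \tau^2=\frac{\delta D}{N\overline B}.$$
Since $m\ge n^{2/d}$,
$$N\tau^2/\nu=1/\delta,\qquad n\tau^2\le\delta n^{1/d}/m\le\delta/\sqrt m.\tag{C.2}$$
Let $P_e$ have density $1+\tau\langle w_e,Y\rangle$ relative to $P_0$. These densities converge uniformly to one, because $\tau^2D\le n\tau^2\to0$.

*Step 2: the pooled test rejects $\theta_e$.* The Fréchet function of $P_e$ is a constant plus $\tau\sum_aw_{e,a}c_{k(a)}Y_a$. The loss is Lipschitz, and is differentiable at $\theta_e$ for almost every $z$, so we may differentiate under the expectation. By Lemma C.1,
$$\langle e,b(\theta_e)\rangle=\tau V^{-1/2}\sum_a|c_{k(a)}|(\partial_eY_a)^2\ge c\,\tau\nu^{-(d+3)/2}V^{1/2}\ge c'\tau\nu^{-1/2}.$$
Hence $N\|b(\theta_e)\|^2\to\infty$ by (C.2). Since $\|\psi\|\le\pi/2$ and $g_N$ lies in the range of $Q_N$, we have $T_N\ge4N\|g_N\|^2/\pi^2$. Chebyshev's inequality gives $\mathbb P_{P_e}\{\theta_e\in\mathcal C_N\}\to0$, uniformly in $e$.

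*Step 3: divergence of one reply.* Let $\mathcal B$ denote the coordinator's observations and all random seeds. Given $\mathcal B$, the replies $M_j$ are independent functions of their blocks.

Let $G_j$ be the vector of Lemma C.2 for block $j$. That block's likelihood ratio is
$$\prod_i\{1+\tau\langle w_e,Y(Z_{j,i})\rangle\}=1+\tau\sqrt n\langle w_e,G_j\rangle+\mathrm{Rem}_j.$$
The terms in the expanded product are orthogonal under $P_0$, so
$$\mathbb E_{P_0}\mathrm{Rem}_j^2=(1+\tau^2)^n-1-n\tau^2\le(n\tau^2)^2.$$
The likelihood ratio of $M_j$ is the conditional expectation of that of the block. Its $\chi^2$-divergence, given $\mathcal B$, is therefore at most
$$2n\tau^2\,\mathbb E_{P_0}\big[\langle w_e,\mathbb E_{P_0}(G_j\mid M_j,\mathcal B)\rangle^2\,\big|\,\mathcal B\big]+2(n\tau^2)^2.\tag{C.3}$$

*Step 4: divergence of all replies.* Kullback–Leibler divergence is bounded by $\chi^2$-divergence and adds over independent replies. Sum (C.3) over $j$, and average over $e$ and over $\mathcal B$ under $P_0$. The entropy of a prefix-free reply is at most its expected length. By (C.1), Lemma C.2 and (C.2), the averaged conditional divergence is at most
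$$CN\tau^2\overline B/D+2m(n\tau^2)^2\le C\delta+2\delta^2.$$
Choose $e$ for which the average over $\mathcal B$ satisfies this bound.

The divergence between the two laws of $\mathcal B$ is at most $2n\tau^2\to0$. Pinsker's inequality and the triangle inequality now show that the laws of $(\mathcal B,M_2,\dots,M_m)$ under $P_e$ and $P_0$ are at total variation distance $o(1)$. Consequently,
$$\mathbb P_{P_e}\{\theta_e\in\mathcal C\}\ge\mathbb P_{P_0}\{\theta_e\in\mathcal C\}-o(1)\ge1-\alpha-o(1).$$
Take $P_n=P_e$ and $\theta_n=\theta_e$. □

### C.4 Finite precision in the upper bound

Let $\Theta=\mathbb{RP}^d$, with density at most $3/2$. Transmit all vectors and observations to accuracy $N^{-3}$. Including labels, this takes $O(\log N)$ bits per item. Here $U\ge\pi/2$, so all inverse sampling probabilities are $O(n)$. The weight of each observation can be sent to the same accuracy within this budget.

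Fix $\theta$. Its cut locus is a projective hyperplane, and with probability $1-O(1/N)$ no observation lies within $N^{-2}$ of it. Off this hyperplane, $\psi(\theta,\cdot)$ has uniformly bounded derivative. Rounding therefore changes $\widetilde g(\theta)$ by $O_p(nLN^{-3})=o_p(N^{-1/2})$. Relation (B.1), and hence (3.2), remains valid.
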